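# The Fisher volume of convex models and data-driven tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the multinomial family has the largest Jeffreys integral among all $k$-dimensional convex families of distributions. The proof identifies the maximal Fisher information on a convex body with a metric from pluripotential theory. It provides every convex body with a canonical prior whose integrated log-likelihood is within $\frac k2\log(1+n/k)+4k$ of the maximum, for every data sequence and without regularity conditions. This halves the leading constant in the classical regret bound for exp-concave losses, and the new constant is optimal. Asymptotically the simplex is the hardest convex body, including the constant term. We also obtain the sharp exponent in the Hellinger entropy of convex families. For data-driven goodness-of-fit tests we derive a consistency theorem that allows indirect and dependent observations and needs no bound on the model dimension. Schwarz's penalty is the critical one in this setting.

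## 1. Introduction

A goodness-of-fit test that is meant to detect many kinds of departure has to choose its dimension from the data. Ledwina [1994] did this for the smooth test of Neyman [1937], using the penalty $k\log n$ of Schwarz [1978]. Langovoy [2007] proposed a general theory of such tests, covering indirect and dependent observations. His consistency theorem is conditional. The user has to supply a large deviation inequality, called a proper majorant, and this inequality dictates both the regularity assumptions and the largest admissible dimension. We ask whether one inequality can serve for all problems, and what penalty it requires.

Convex models are a natural place for this question. A family that is affine in its parameter remains affine after convolution, censoring or any other random corruption of the data. Its likelihood is a product of nonnegative affine functions on a convex body $K\subset\mathbb R^k$. The problem is to compare the maximum of such a product with its integral against a fixed prior. The logarithm of the worst ratio is called the regret.

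Two kinds of answer are known. The first gives Schwarz's value $\frac k2\log n$ but needs additional structure. Under regularity conditions the minimax regret is
$$\frac k2\log\frac n{2\pi}+\log\int\sqrt{\det I(\theta)}\,d\theta+o(1),$$
where $I$ is the Fisher information [Rissanen, 1996]. When $K$ is a simplex, the Dirichlet$(\frac12,\dots,\frac12)$ prior attains the leading term for all data; see Krichevsky and Trofimov [1981], Cover and Ordentlich [1996] and Xie and Barron [2000]. For a polytope, this method pays for the number of vertices rather than the dimension. The convex model behind Neyman's test has infinitely many extreme points already for $k=2$.

The second kind of answer covers every convex body, but gives $k\log n$. It uses the uniform prior; see Cover [1991], Blum and Kalai [1999] and Hazan, Agarwal and Kale [2007]. Regret bounds have been turned into deviation inequalities by Agrawal, Koolen and Juneja [2021] and Orabona and Jun [2024], and we use the same device. For independent data and a one-sided scalar parameter, Ming et al. [2026] showed that the deviation inequality needs no logarithmic term. We will see that dependent data do need one when $k\ge2$.

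The same factor of two appears in metric entropy. Compton et al. [2026] recently proved a distribution-free local Hellinger entropy bound for mixtures. Their volume argument covers a ball of radius $R$ by $(CR/\varepsilon)^{2k}$ balls of radius $\varepsilon$. In a regular model the exponent is $k$.

### 1.1. Main contributions

We show that every convex model behaves at least as well as the multinomial model of the same dimension, in the following senses.

* Its Jeffreys integral is at most that of the multinomial (Theorem 1).
* Its Hellinger packing numbers are at most $(81D/\varepsilon)^k$, where $D$ is its diameter (Theorem 2).
* A prior depending only on $K$ has regret at most $\frac k2\log(1+n/k)+4k$. As $n\to\infty$, the minimax regret is at most that of the multinomial plus $o(1)$. The same bounds hold for online optimization of exp-concave losses (Theorem 3 and Corollary 1).

Theorem 3 yields a majorant for likelihood statistics that is the same in all problems. With it, the penalty $ck\log n$ keeps the selected dimension bounded under all null hypotheses if $c>1$. It does not do so if $c<1$ (Theorem 4).

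The main idea is to maximize the Fisher information over all experiments on $K$. For quantum states this maximum was studied by Braunstein and Caves [1994]. We observe that, for a general convex body, it equals the inscribed-ellipse metric used by Sarantopoulos [1991] to bound derivatives of polynomials. Burns, Levenberg, Ma'u and Révész [2010], extending Bedford and Taylor [1986] and Baran [1995], proved that this metric determines the density of the complex equilibrium measure of $K$. Once the identification is made, Theorem 1 can be deduced from their formula. We include a short direct proof of the inequality that we need.

The other ingredient is a lower bound for the measure of small balls, with constants independent of $K$ and of the dimension. For fixed $k$, covering bounds of order $\varepsilon^{-k}$ for a closely related metric appear in the work of Dai and Prymak [2024] on polynomial meshes, with constants depending on $k$.

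### 1.2. Paper outline

Section 2 introduces the test statistics and three running examples. Section 3 contains the volume and entropy theorems, and Section 4 contains the likelihood inequality. Section 5 treats selection rules under the null hypothesis. Section 6 gives the consistency theorem. All proofs are in the Appendix.

## 2. Likelihood statistics of convex models

### 2.1. Basic definition

A convex body is a compact convex set with nonempty interior. Let $(\mathcal F_i)$ be the filtration generated by observations $Y_1,Y_2,\dots$ and any auxiliary randomization. The null hypothesis may be composite, and $P_0$ denotes any distribution in it.

**Definition 1 (Component systems and their statistics).** A *component system* consists of $\mathcal F_i$-measurable variables $l_{ij}$, $i,j\ge1$, and convex bodies $\Theta_k\subset\mathbb R^k$ containing the origin, such that
$$E_0[\,l_{ij}\mid\mathcal F_{i-1}]=0,\qquad 1+\sum_{j\le k}\theta_jl_{ij}\ge0\quad\text{for all }\theta\in\Theta_k .$$
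Its statistic of dimension $k$ is
$$T_k=T_k(n)=2\max_{\theta\in\Theta_k}\sum_{i=1}^n\log\Big(1+\sum_{j\le k}\theta_jl_{ij}\Big).$$

This is the likelihood counterpart of the quadratic statistics of Langovoy [2007]. Replacing $\log(1+s)$ by $s-s^2/2$ and maximizing over $\mathbb R^k$ gives such a quadratic form, normalized by the empirical second moments. The origin may lie on the boundary of $\Theta_k$, so components that are bounded only from below are allowed.

### 2.2. Examples

**Example 1. Smooth tests.** Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$. To test that the $Y_i$ are independent and uniform, put $l_{ij}=\phi_j(Y_i)$ and
$$\Theta_k=\Big\{\theta:\ 1+\sum_{j\le k}\theta_j\phi_j\ge0\text{ on }[0,1]\Big\}.$$
The model consists of all polynomial densities of degree at most $k$.

**Example 2. Deconvolution.** We observe independent copies of $Y=X+\varepsilon$, where the noise is independent of $X$ and has an arbitrary known law. Under the null hypothesis $X$ has a given continuous distribution function $F_0$. Take the scores $l_{ij}=E_0[\phi_j(F_0(X_i))\mid Y_i]$ and the bodies of Example 1.

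**Example 3. Rank tests of independence.** Consider i.i.d. pairs with unknown continuous marginals. Let $R_i,R_i'$ be the coordinatewise ranks of the $i$th pair among the first $i$ pairs. Put $U_i=(R_i-\xi_i)/i$ and $U_i'=(R_i'-\xi_i')/i$, with independent uniform $\xi_i,\xi_i'$. If the coordinates are independent, all the $U_i$ and $U_i'$ are independent and uniform. Thus $l_{ij}=\phi_j(U_i)\phi_j(U_i')$, with $\Theta_k$ defined by nonnegativity on $[0,1]^2$, is a component system. It is a sequential form of the construction of Kallenberg and Ledwina [1999].

## 3. Maximal Fisher information

### 3.1. Definitions

Fix a convex body $K\subset\mathbb R^k$. Let $\mathcal A$ be the set of affine functions that are nonnegative on $K$ and not identically zero. They are positive on the interior of $K$. An *experiment* is a finite family $e=(f_1,\dots,f_N)$ in $\mathcal A$, $N\ge2$, with $\sum_jf_j\equiv1$.

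**Definition 2 (Maximal Fisher norm and Hellinger distance).** Put
$$\|v\|_x^2=\sup_e\sum_j\frac{(\nabla f_j\cdot v)^2}{f_j(x)}\qquad(x\in\operatorname{int}K,\ v\in\mathbb R^k),$$
$$\rho(x,x')^2=\sup_e\sum_j\Big(\sqrt{f_j(x)}-\sqrt{f_j(x')}\Big)^2\qquad(x,x'\in K).$$
Let $B_x$ be the unit ball of $\|\cdot\|_x$ and $B_x^\circ$ its polar. Let $H(x,r)=\{x'\in K:\rho(x,x')\le r\}$.

If $K$ contains the Euclidean ball of radius $s$ about $x$, then
$$|\nabla f|\le f(x)/s\qquad\text{for all }f\in\mathcal A.\tag{1}$$
Hence $\|v\|_x$ is finite and continuous in $(x,v)$. The barycentric coordinates of a simplex containing $K$ form an experiment. It shows that $\|\cdot\|_x$ is a norm and that $\rho$ is a metric with $\rho(x,x')\ge c_K|x-x'|$ for some $c_K>0$.

**Lemma 1.** *We have $\|v\|_x\le1$ if and only if there is $y\in K$ such that*
$$(\nabla f\cdot v)^2\le f(x)f(y)\qquad\text{for all }f\in\mathcal A.\tag{2}$$
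*In this case the ellipse $x_\varphi=x\cos^2\varphi+y\sin^2\varphi+v\sin2\varphi$ lies in $K$, and $\rho(x,x_\varphi)\le|\varphi|$.*

**Definition 3 (Canonical prior).** For $x\in\operatorname{int}K$ put
$$w(x)=w_K(x)=\frac{k!\,\operatorname{vol}(B_x^\circ)}{(2\pi)^k}.$$

Let $\omega_k$ be the volume of the Euclidean unit ball. The Jeffreys integral of the multinomial family with $k+1$ cells is
$$\mathcal J_k=\frac{\pi^{(k+1)/2}}{\Gamma((k+1)/2)}=\frac{(2\pi)^k}{k!\,\omega_k}.$$
Suppose that a positive semidefinite matrix $I$ satisfies $v^TIv\le\|v\|_x^2$ for all $v$. Then $B_x^\circ$ contains the image of the unit ball under $I^{1/2}$, so
$$\sqrt{\det I}\le\mathcal J_k\,w(x).\tag{3}$$

### 3.2. The volume theorem

A *convex family* on $K$ is a family of probability measures $P_x$, on any measurable space, that depends affinely on $x\in K$. It is dominated by the sum of $k+1$ of its members. After discarding a null set, its densities $p_x$ can be taken nonnegative and affine in $x$ at every sample point. Its Fisher information is $I(x)=\int\nabla p\,\nabla p^T/p_x$.

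**Theorem 1 (Fisher volume).** *For every convex body, $\int_Kw\le1$. Every convex family on $K$ satisfies $\sqrt{\det I(x)}\le\mathcal J_k\,w(x)$, and therefore*
$$\int_K\sqrt{\det I(x)}\,dx\le\frac{\pi^{(k+1)/2}}{\Gamma((k+1)/2)} .$$
*Equality holds for the multinomial family.*

When $K$ is a simplex, the last inequality is just monotonicity of information, and $w$ is the Dirichlet$(\frac12,\dots,\frac12)$ density. The theorem says that additional extreme points never increase the volume.

### 3.3. Small balls and entropy

The next bound holds at every point of $K$, however irregular the boundary is there.

**Proposition 1.** *Let $x_0\in K$ and $0<r\le\pi/4$. For every $x\in H(x_0,r)\cap\operatorname{int}K$,*
$$w(x)\ge\Big(\frac{\sin2r}{16}\Big)^k\frac1{\operatorname{vol}H(x_0,r)} .$$

Write $h(P,Q)^2=\int(\sqrt p-\sqrt q)^2$.

**Theorem 2 (Hellinger entropy).** *Let $\mathcal P$ be a convex set of probability measures of affine dimension $k$ and $h$-diameter $D$. For $0<\varepsilon\le D$, a subset of $\mathcal P$ with pairwise distances greater than $\varepsilon$ has at most $(81D/\varepsilon)^k$ elements.*

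Hellinger balls are convex, so this is also a local entropy bound. Any regular model shows that the exponent $k$ cannot be reduced.

## 4. Schwarz's approximation for every data sequence

### 4.1. The likelihood inequality

**Theorem 3.** *Let $K\subset\mathbb R^k$ be a convex body, and let $L=f_1\cdots f_n$ with $f_1,\dots,f_n\in\mathcal A$.*

*(a) For all $n$ and all such $L$,*
$$\log\max_KL\le\log\int_KL\,w+\frac k2\log\Big(1+\frac nk\Big)+4k .$$

*(b) For every $\delta>0$ there is a positive function $q$ on $\operatorname{int}K$, with $\int q\le1$, such that uniformly in $L$ as $n\to\infty$,*
$$\log\max_KL\le\log\int_KL\,q+\frac k2\log\frac n{2\pi}+\log\mathcal J_k+\delta+o(1).$$

The theorem is deterministic. The factors may come from different experiments, chosen in the light of earlier observations.

**Example 2 (continued).** The prior depends only on $\Theta_k$. The same prior and the same bound serve for every noise distribution. $\Box$

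### 4.2. Minimax regret

In online exp-concave optimization a learner chooses $x_i\in K$ and then receives a loss $\ell_i$, not identically infinite, such that $e^{-\ell_i}$ is concave on $K$. Let $\mathcal R_n(K)$ be the minimax value of $\sum_{i\le n}\ell_i(x_i)-\inf_{x\in K}\sum_{i\le n}\ell_i(x)$.

**Corollary 1.** *For every convex body $K\subset\mathbb R^k$ and every $n$,*
$$\mathcal R_n(K)\le\frac k2\log\Big(1+\frac nk\Big)+4k .$$
*For fixed $K$, as $n\to\infty$,*
$$\frac k2\log n-O(1)\le\mathcal R_n(K)\le\frac k2\log\frac n{2\pi}+\log\mathcal J_k+o(1).$$
*The last inequality is an equality when $K$ is a simplex.*

**Remark 1.** We have not optimized the constant $4$, and we do not know whether the simplex maximizes $\mathcal R_n(K)$ for each finite $n$. We make no claim that $w$ can be computed efficiently. The tests below use $w$ only in their analysis.

## 5. Data-driven tests under the null hypothesis

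**Definition 4 (Selection rules of Schwarz type).** Let $c>0$ and let $d(n)$ be any sequence of positive integers. The rule $S_c$ selects the smallest $k\in\{1,\dots,d(n)\}$ that maximizes $T_k-ck\log n$.

Schwarz's rule is the case $c=1$.

**Theorem 4.** *(a) For every component system, every $k$ and every real $t$,*
$$P_0\Big(T_k(n)\ge k\log(1+n/k)+8k+t\ \text{ for some }n\Big)\le e^{-t/2}.$$

*(b) If $c>1$, then $P_0\big(S_c>c/(c-1)\big)\to0$, uniformly over null distributions, component systems and sequences $d(n)$.*

*(c) Let $c<1$ and $d(n)\to\infty$. For every $m$ and every $\eta>0$ there are a null distribution and a component system for which $\liminf_nP_0(S_c>m)\ge1-\eta$.*

Part (a) plays the role of the proper majorant of Langovoy [2007]. With the uniform prior, the argument for (b) would require $c>2$. The construction for (c) is of the same kind as the adaptive designs of Lattimore [2023].

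## 6. Consistency theorem

For dependent data $T_k$ need not be bounded in probability under the null hypothesis, so we keep the penalty in the test statistic. Put
$$W_n=\sup_{k\ge1}\big\{T_k(n)-k\log(1+n/k)-10k\big\},$$
and reject when $W_n>2\log(1/\alpha)$.

**Theorem 5 (Consistency of data-driven likelihood tests).**

*(a) Under every null distribution, the probability that the test rejects for some $n$ is at most $\alpha$.*

*(b) Suppose that, under an alternative, $n^{-1}\sum_{i\le n}l_{ij}\to\gamma\ne0$ in probability for some $j$ with $0\in\operatorname{int}\Theta_j$. Then $W_n\to\infty$ in probability, at least linearly in $n$.*

The nonzero limit in (b) corresponds to the detectability condition of Langovoy [2007]. No central limit theorem and no rate in the law of large numbers are needed. The theorem applies to all three examples.

**Examples 1 and 2 (continued).** Let the observations be i.i.d. with law $Q$. In Example 1, for every $Q$,
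$$\liminf_n\frac{W_n}{2n}\ge\mathrm{KL}(Q\|P_0)\quad\text{almost surely}.\tag{4}$$
In Example 2 the same holds whenever the law $F$ of $X$ has $\mathrm{KL}(F\|F_0)<\infty$, whatever the noise. By (a), $e^{-W_n/2}$ is a valid $p$-value. Hence the test attains the largest possible Bahadur slope [Raghavachari, 1970] against each of these alternatives. $\Box$

## References

Agrawal, S., Koolen, W. M. and Juneja, S. (2021). Optimal best-arm identification methods for tail-risk measures. *Adv. Neural Inf. Process. Syst.* 34.

Baran, M. (1995). Complex equilibrium measure and Bernstein type theorems for compact sets in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 123.

Bedford, E. and Taylor, B. A. (1986). The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$. *Trans. Amer. Math. Soc.* 294.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.

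Braunstein, S. L. and Caves, C. M. (1994). Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.* 72.

Burns, D., Levenberg, N., Ma'u, S. and Révész, Sz. (2010). Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities. *Trans. Amer. Math. Soc.* 362.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Cover, T. M. (1991). Universal portfolios. *Math. Finance* 1.

Cover, T. M. and Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Trans. Inform. Theory* 42.

Dai, F. and Prymak, A. (2024). Optimal polynomial meshes exist on any multivariate convex domain. *Found. Comput. Math.* 24.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.

Kallenberg, W. C. M. and Ledwina, T. (1999). Data-driven rank tests for independence. *J. Amer. Statist. Assoc.* 94.

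Klimek, M. (1991). *Pluripotential Theory*. Oxford University Press.

Krichevsky, R. E. and Trofimov, V. K. (1981). The performance of universal encoding. *IEEE Trans. Inform. Theory* 27.

Kuperberg, G. (2008). From the Mahler conjecture to Gauss linking integrals. *Geom. Funct. Anal.* 18.

Langovoy, M. (2007). Data-driven goodness-of-fit tests. arXiv preprint.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Ledwina, T. (1994). Data-driven version of Neyman's smooth test of fit. *J. Amer. Statist. Assoc.* 89.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

Neyman, J. (1937). "Smooth test" for goodness of fit. *Skand. Aktuarietidskr.* 20.

Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inform. Theory* 70.

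Raghavachari, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. *Ann. Math. Statist.* 41.

Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory* 42.

Rogers, C. A. and Shephard, G. C. (1957). The difference body of a convex body. *Arch. Math.* 8.

Sarantopoulos, Y. (1991). Bounds on the derivatives of polynomials on Banach spaces. *Math. Proc. Cambridge Philos. Soc.* 110.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* 6.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission* 23.

Xie, Q. and Barron, A. R. (2000). Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inform. Theory* 46.

## Appendix

We use the following published results.

**(MA)** [Klimek, 1991, Chapters 3 and 5]. For a smooth plurisubharmonic function $u$ on $\mathbb C^k$ put
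$$\mathrm{MA}(u)=4^kk!\,\det\big(\partial^2u/\partial z_j\partial\bar z_l\big)\,d\mathrm{vol}.$$
This operator extends to continuous plurisubharmonic functions, with values in the positive Radon measures. It takes locally uniform convergence to vague convergence. If $u\le\log(1+|z|)+C$, then $\mathrm{MA}(u)$ has total mass at most $(2\pi)^k$.

**(K)** [Kuperberg, 2008]. An origin-symmetric convex body $B\subset\mathbb R^k$ satisfies $\operatorname{vol}B\cdot\operatorname{vol}B^\circ\ge\pi^k/k!$.

**(RS)** [Rogers and Shephard, 1957]. A convex body $E\subset\mathbb R^k$ satisfies $\operatorname{vol}(E-E)\le\binom{2k}k\operatorname{vol}E\le4^k\operatorname{vol}E$.

**Proof (Lemma 1).** If (2) holds, then dividing by $f(x)$ and summing over an experiment gives $\|v\|_x\le1$.

Conversely, let $\|v\|_x\le1$. Put $c(f)=(\nabla f\cdot v)^2/f(x)$, which is positively homogeneous of degree one in $f$. Take $f_1,\dots,f_N\in\mathcal A$ and a probability vector $(t_j)$, and let $M=\max_K\sum_jt_jf_j$. The nonzero functions among $t_jf_j/M$ and $1-\sum_jt_jf_j/M$ form an experiment, after splitting a function in two if necessary. Hence $\sum_jt_jc(f_j)\le M$, that is,
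$$\max_{y\in K}\sum_jt_j\big(f_j(y)-c(f_j)\big)\ge0 .$$
By the minimax theorem, some $y\in K$ satisfies $f_j(y)\ge c(f_j)$ for all $j$. Compactness of $K$ gives one $y$ that works for all of $\mathcal A$. This is (2).

By (2), every $f\in\mathcal A$ satisfies
$$f(x)f(x_\varphi)\ge\big(f(x)\cos\varphi+(\nabla f\cdot v)\sin\varphi\big)^2 .$$
Thus $f(x_\varphi)\ge0$ for all $f\in\mathcal A$, so $x_\varphi\in K$. In an experiment $\sum_j\nabla f_j=0$, and therefore $\sum_j\sqrt{f_j(x)f_j(x_\varphi)}\ge\cos\varphi$. It follows that $\rho(x,x_\varphi)^2\le2-2\cos\varphi\le\varphi^2$. $\Box$

**Proof (Theorem 1).** Let $\|v\|_x\le1$. Applying (2) at each sample point gives $v^TI(x)v\le\int p_y=1$. So (3) gives the pointwise bound, and it remains to prove $\int w\le1$.

*Step 1: a plurisubharmonic function.* Extend affine functions to $\mathbb C^k$ and put
$$\Phi(z)=\sup_e\sum_j|f_j(z)|\ge1,\qquad u=\operatorname{arccosh}\Phi .$$
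By (1) at a fixed interior point $x_0$, we have $\Phi(z)\le1+|z-x_0|/s$. Being convex and finite, $\Phi$ is continuous. Hence $u$ is continuous and $u\le\log(1+|z|)+C$.

For $\zeta\in\mathbb C^N$ let $\mathcal L(\zeta)$ be the supremum of $|\sum_j\zeta_j(a_j+ib_j)|$ over orthonormal pairs $a,b\in\mathbb R^N$. This is the Lie norm, and
$$\mathcal L(\zeta)^2=|\zeta|^2+\sqrt{|\zeta|^4-\big|\textstyle\sum_j\zeta_j^2\big|^2}.\tag{5}$$
To check (5), multiply $\zeta$ by a unit complex number so that $\sum\zeta_j^2\ge0$. Then $\zeta=\xi+i\eta$ with $\xi\perp\eta$ and $|\xi|\ge|\eta|$. The set of vectors $a+ib$ is invariant under multiplication by unit complex numbers. Hence $\mathcal L(\zeta)=\sup(\xi\cdot a-\eta\cdot b)=|\xi|+|\eta|$, which is (5).

Fix an experiment. Away from the complex hyperplanes $\{f_j=0\}$, choose local holomorphic square roots $\zeta_j=\sqrt{f_j(z)}$. Since $\sum_j\zeta_j^2=1$, formula (5) gives
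$$\operatorname{arccosh}\sum_j|f_j(z)|=2\log\mathcal L(\zeta(z)).$$
The right side is continuous and is a supremum of logarithms of moduli of holomorphic functions, so it is plurisubharmonic. The left side is continuous across the hyperplanes, so it is plurisubharmonic on all of $\mathbb C^k$. Finally, $u$ is continuous and is a supremum of such functions, so $u$ is plurisubharmonic. By (MA), the measure $\mu=\mathrm{MA}(u)$ has mass at most $(2\pi)^k$.

*Step 2: behaviour near real points.* Let $x$ range over a compact subset of $\operatorname{int}K$, and let $v\in\mathbb R^k$ be small. By (1), uniformly over experiments,
$$\sum_j|f_j(x+iv)|=\sum_jf_j(x)\sqrt{1+\frac{(\nabla f_j\cdot v)^2}{f_j(x)^2}}=1+\frac12\sum_j\frac{(\nabla f_j\cdot v)^2}{f_j(x)}+O(|v|^4).$$
Hence $u(x+iv)=\|v\|_x+O(|v|^2)$. So for each interior $x$, the functions $u_t(z)=u(x+tz)/t$ converge locally uniformly to $\|\operatorname{Im}z\|_x$ as $t\downarrow0$.

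*Step 3: the density of $\mu$.* Write $z=\xi+iv$. For a smooth convex function $\psi$,
$$\mathrm{MA}(\psi(v))=k!\,\det\nabla^2\psi(v)\,d\xi\,dv .$$
By mollification, the same holds for any finite convex $\psi$ if $\det\nabla^2\psi\,dv$ is read as the Alexandrov measure $E\mapsto\operatorname{vol}\partial\psi(E)$. For $\psi=\|\cdot\|_x$ this measure is a point mass $\operatorname{vol}B_x^\circ$ at the origin. Thus $\mathrm{MA}(\|\operatorname{Im}z\|_x)$ is $(2\pi)^kw(x)$ times Lebesgue measure on $\mathbb R^k$.

Let $U$ be the open unit ball of $\mathbb C^k$. Scaling gives $\mathrm{MA}(u_t)(U)=t^{-k}\mu(x+tU)$. Step 2 and (MA) now yield
$$\liminf_{t\downarrow0}t^{-k}\mu(x+tU)\ge(2\pi)^k\omega_k\,w(x).$$
On the other hand, Fubini's theorem gives
$$\int_{\mathbb R^k}t^{-k}\mu(x+tU)\,dx\le\omega_k\,\mu(\mathbb C^k)\le(2\pi)^k\omega_k .$$
Fatou's lemma completes the proof. $\Box$

**Proof (Proposition 1).** Write $H_r=H(x_0,r)$. The function $\rho(x_0,\cdot)^2$ is a supremum of continuous convex functions. It is bounded by $2$ and vanishes at $x_0$. Hence $H_r$ is a convex body and $H_{2r}-x_0\subset4(H_r-x_0)$. This use of convexity is the one in Compton et al. [2026].

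Let $x\in H_r\cap\operatorname{int}K$ and $v\in B_x$. The points $x_r$ and $x_{-r}$ of Lemma 1 lie in $H_{2r}$, and their difference is $2v\sin2r$. Hence $(2\sin2r)B_x\subset H_{2r}-H_{2r}$. By (RS),
$$(2\sin2r)^k\operatorname{vol}B_x\le4^k\operatorname{vol}H_{2r}\le16^k\operatorname{vol}H_r .$$
By (K), $w(x)\ge1/(2^k\operatorname{vol}B_x)$. The two inequalities give the claim. $\Box$

**Proof (Theorem 2).** The closure of $\mathcal P$ in its affine hull is a convex family on a convex body $K$, with the same diameter. We first show that
$$v^TI(x)v\le9D^2\|v\|_x^2 .\tag{6}$$

Let $\|v\|_x\le1$ and take $y$ from Lemma 1. At a given sample point write $a^2=p_x$, $b^2=p_y$ and $c=\nabla p\cdot v$, with $a,b\ge0$. Then $|c|\le ab$. The points $x_{\pm\pi/4}\in K$ have densities $p_\pm=(a^2+b^2)/2\pm c$, so
$$c^2\le\tfrac12(a^2+b^2)\big(\sqrt{p_+}-\sqrt{p_-}\big)^2 .$$
If $b\le2a$, this gives $c^2/a^2\le\frac52(\sqrt{p_+}-\sqrt{p_-})^2$. If $b>2a$, then $c^2/a^2\le b^2\le4(b-a)^2$. Integration gives $v^TI(x)v\le\frac{13}2D^2$, which proves (6).

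Now take interior points $x,x'$ and put $x(t)=(1-t)x+tx'$. By the Cauchy–Schwarz inequality,
$$\big(\sqrt{f(x)}+\sqrt{f(x')}\big)^2\le\frac{f(x(t))}{t(1-t)}\qquad(f\in\mathcal A).$$
Consequently $\|x'-x\|_{x(t)}\le\rho(x,x')/\sqrt{t(1-t)}$. Differentiating $\sqrt{p_{x(t)}}$ and using (6), we obtain
$$h(P_x,P_{x'})\le\frac{3D}2\int_0^1\frac{\rho(x,x')\,dt}{\sqrt{t(1-t)}}\le5D\,\rho(x,x').$$

A finite set with pairwise $h$-distances greater than $\varepsilon$ can be moved slightly into the interior without losing this property. The $\rho$-balls of radius $r=\varepsilon/(10D)\le0.1$ about its points are then disjoint. By Proposition 1, each has $w$-mass at least $(\sin2r/16)^k\ge(\varepsilon/(81D))^k$. By Theorem 1 the total mass is at most one. $\Box$

**Proof (Theorem 3).** Let $\hat x$ maximize $L$, and rescale the factors so that $f_i(\hat x)=1$. Then $\max L=1$. The first-order condition at $\hat x$ is
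$$\frac1n\sum_if_i(x)\le1\qquad(x\in K).\tag{7}$$
So the functions $f_i/n$ can be completed to an experiment by a function that vanishes at $\hat x$. This gives
$$2\sum_i\big(1-\sqrt{f_i(x)}\big)\le n\,\rho(\hat x,x)^2 .\tag{8}$$

(a) For $a\ge0$, the inequality $\log z\ge1-1/z$ gives
$$\log\frac{1+a^2}2\ge\frac{a^2-1}2-\frac{(a^2-1)^2}{2(a^2+1)}\ge\frac{a^2-1}2-(a-1)^2=\frac{1-a^2}2-2(1-a).$$
Apply this with $a=\sqrt{f_i(x)}$ and sum over $i$. By (7) and (8),
$$\log L\Big(\frac{\hat x+x}2\Big)\ge-n\,\rho(\hat x,x)^2 .$$
Thus $L\ge e^{-nr^2}$ on the set $\frac12(\hat x+H(\hat x,r))$. This set lies in $H(\hat x,r)$ and has volume $2^{-k}\operatorname{vol}H(\hat x,r)$.

Choose $r^2=k/(2(n+k))$. Then $r<\pi/4$ and $nr^2\le k/2$. By concavity of the sine, $\sin2r\ge(1+n/k)^{-1/2}\sin\sqrt2$. Proposition 1 gives
$$\int_{H(\hat x,r)}L\,w\ge e^{-nr^2}\Big(\frac{\sin2r}{32}\Big)^k\ge e^{-4k}\Big(1+\frac nk\Big)^{-k/2},\tag{9}$$
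since $32\sqrt e/\sin\sqrt2<54<e^4$.

(b) As in Xie and Barron [2000], we add mass near the boundary. Let $M=e^{4k}(2\pi)^{k/2}/\mathcal J_k$. Choose a compact set $G\subset\operatorname{int}K$ with $M\int_{K\setminus G}w\le\delta$, and put
$$q=\frac{(1+M\mathbf 1_{K\setminus G})\,w}{1+\delta}.$$
Then $\int q\le1$. It suffices to prove that every sequence of normalized products $L_n$, with $n$ factors and maximizers $\hat x_n$, satisfies
$$\liminf_n\,n^{k/2}\int L_nq\ge\frac{(2\pi)^{k/2}}{(1+\delta)\mathcal J_k}.\tag{10}$$
By passing to subsequences we may assume that $\hat x_n\to x$.

If $x\in\partial K$, the balls in (9) shrink to $x$ and eventually miss $G$. Then (10) follows from (9) and the choice of $M$.

If $x$ is interior, then eventually $\sum_i\nabla f_i=0$, and the gradients are uniformly bounded by (1). The matrices $I_n=n^{-1}\sum_i\nabla f_i\nabla f_i^T$ satisfy $v^TI_nv\le\|v\|_{\hat x_n}^2$. Along a further subsequence they converge to a matrix $I$ with $v^TIv\le\|v\|_x^2$. Taylor's formula gives $L_n(\hat x_n+v/\sqrt n)\to e^{-v^TIv/2}$ for each $v$. By Fatou's lemma, continuity of $w$ and (3),
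$$\liminf_n\,n^{k/2}\int L_nw\ge w(x)\int_{\mathbb R^k}e^{-v^TIv/2}dv\ge\frac{(2\pi)^{k/2}}{\mathcal J_k},$$
where the Gaussian integral is infinite if $I$ is singular. This proves (10). $\Box$

**Proof (Corollary 1).** Let $q$ be either of the priors in Theorem 3, and put $L_0=1$. At time $i$ play
$$x_i=\int xL_{i-1}q\Big/\int L_{i-1}q ,$$
which is an interior point of $K$. The concave function $e^{-\ell_i}$ has an affine majorant $f_i\in\mathcal A$ that agrees with it at $x_i$. Put $L_i=L_{i-1}f_i$. Then
$$\prod_ie^{-\ell_i(x_i)}=\prod_if_i(x_i)=\frac{\int L_nq}{\int q}\ge\int L_nq,\qquad\prod_ie^{-\ell_i}\le L_n .$$
Theorem 3 gives both upper bounds, since $\delta$ is arbitrary.

For the lower bounds, let $g_0,\dots,g_k$ be the barycentric coordinates of a simplex containing $K$, and allow only the losses $-\log g_j$. A strategy then defines a probability distribution on index sequences. As in Shtarkov [1987], it follows that
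$$\mathcal R_n(K)\ge\log\sum_{j_1,\dots,j_n}\max_K\prod_ig_{j_i}.$$
The number of empirical frequency vectors in a fixed ball inside $\operatorname{int}K$ is of order $n^k$. By Stirling's formula, each contributes an amount of order $n^{-k/2}$ to the sum. This gives the general lower bound. When $K$ is the simplex itself, the right side equals $\frac k2\log\frac n{2\pi}+\log\mathcal J_k+o(1)$ [Xie and Barron, 2000]. $\Box$

**Proof (Theorem 4).** (a) By Tonelli's theorem,
$$M_n=\int_{\Theta_k}\prod_{i\le n}\Big(1+\sum_{j\le k}\theta_jl_{ij}\Big)\,w_{\Theta_k}(\theta)\,d\theta$$
is a nonnegative martingale. Theorem 1 gives $M_0\le1$, and Theorem 3(a) gives $T_k\le2\log M_n+k\log(1+n/k)+8k$. Apply Ville's inequality $P_0(\sup_nM_n\ge e^{t/2})\le e^{-t/2}$.

(b) Let $k_0$ be the least integer greater than $c/(c-1)$, and put $\beta=c-1-c/k_0>0$. Since $T_1\ge0$, the event $S_c=k$ implies $T_k\ge c(k-1)\log n$. By (a),
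$$P_0(S_c\ge k_0)\le\sum_{k\ge k_0}e^{4k}(2n)^{k/2}n^{-c(k-1)/2}\le\sum_{k\ge k_0}\big(\sqrt2\,e^4n^{-\beta/2}\big)^k\to0 .$$

(c) Choose $k>m$, $k\ge2$, and $\delta\in(0,\frac12)$ such that
$$(1-2\delta)(k-1)-ck>(1-c)m.\tag{11}$$
Let each $\Theta_j$ be the unit ball, and let $\varepsilon_i$ be independent fair signs. We take $(l_{i1},\dots,l_{ik})=\varepsilon_ia_i$ for predictable unit vectors $a_i\in\mathbb R^k$, and $l_{ij}=0$ for $j>k$. With $M=k/(\eta\delta^2)$, put
$$V_i=M\,\mathrm{Id}+\sum_{s\le i}a_sa_s^T,\qquad Z_i=\sum_{s\le i}\varepsilon_sa_s,\qquad\theta_i=V_i^{-1}Z_i .$$
Choose $a_i\perp\theta_{i-1}$ with $a_i^TV_{i-1}a_i\le\operatorname{tr}V_{i-1}/(k-1)$. Any $k-1$ orthonormal vectors orthogonal to $\theta_{i-1}$ include such a vector.

Orthogonality gives $V_i\theta_{i-1}=Z_{i-1}$, so $\theta_i=\theta_{i-1}+\varepsilon_iV_i^{-1}a_i$. Hence $Q_i=\theta_i\cdot Z_i=\theta_i^TV_i\theta_i$ satisfies
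$$Q_i-Q_{i-1}=a_i^TV_i^{-1}a_i\ge\frac1{a_i^TV_ia_i}\ge\frac{k-1}{kM+k+i}.$$
Thus $Q_n\ge(k-1)\log n-O(1)$ for every sequence of signs.

The process $\theta_i$ is a martingale. The Sherman–Morrison formula gives $|V_i^{-1}a_i|^2\le\operatorname{tr}V_{i-1}^{-1}-\operatorname{tr}V_i^{-1}$, so $E|\theta_n|^2\le k/M$. Therefore $|\theta_n|\le\delta$ with probability at least $1-\eta$. On this event, the bound $2\log(1+s)\ge2s-(1+2\delta)s^2$ for $|s|\le\delta$ yields
$$T_k\ge2Q_n-(1+2\delta)\sum_i(\theta_n\cdot a_i)^2\ge(1-2\delta)Q_n .$$
By (a), $\max_{j\le m}(T_j-cj\log n)\le(1-c)m\log n+O_P(1)$. Together with (11), this shows that $S_c>m$ with probability at least $1-\eta-o(1)$. $\Box$

**Proof (Theorem 5).** For (a), apply Theorem 4(a) with $t=2k+2\log(1/\alpha)$ and use $\sum_{k\ge1}e^{-k}<1$.

For (b), choose $\tau>0$ such that $\Theta_j$ contains the ball of radius $\tau$ about the origin. Then $|l_{ij}|\le1/\tau$ and $|\gamma|\le1/\tau$. Evaluate the likelihood at the point whose only nonzero coordinate is $\theta_j=\gamma\tau^2/2$. Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, we get $T_j/(2n)\ge\gamma^2\tau^2/4-o_P(1)$. The penalty for this fixed $j$ is $O(\log n)$. $\Box$

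**Proof of (4).** In Example 1, the Donsker–Varadhan formula and the Weierstrass theorem show that $\mathrm{KL}(Q\|P_0)$ is the supremum of $E_Q\log g$ over strictly positive polynomial densities $g$. For each such $g$, the strong law gives $\liminf W_n/(2n)\ge E_Q\log g$ almost surely.

In Example 2, apply the same approximation to the law of $F_0(X)$. It gives strictly positive polynomial densities $g_m$ such that $\mathrm{KL}(F\|F_m)\to0$, where $dF_m=g_m(F_0)\,dF_0$. Let $P_m$ be the corresponding law of $Y$. It belongs to one of the models, and $dP_m/dP_0$ is bounded away from zero and infinity. By the data processing inequality,
$$E_Q\log\frac{dP_m}{dP_0}=\mathrm{KL}(Q\|P_0)-\mathrm{KL}(Q\|P_m)\to\mathrm{KL}(Q\|P_0).$$
The strong law again gives (4). $\Box$
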